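# The Newsvendor Misled by Correct Information: How Sharp Can Moment and Tail Bounds Be?

Claude

*Autonomous unpublished manuscript*

The Second Order Belief Maximum Entropy (SOBME) method of Saghafian and Tomlin (2016) lets a newsvendor combine demand data with bounds on the mean and tails of demand. We ask how close *correct* bounds may come to the true values before they interfere with learning. For smooth, compact, finite-dimensional ambiguity sets with the truth in the interior, the critical margin in period $t$ is of order $(\log\log t)/t$. If every bound holds with a large enough multiple of this margin, beliefs converge almost surely at the iterated-logarithm rate, even when the bounds are nonmonotone and chosen after seeing the data. In some such ambiguity sets, one correct bound with a small multiple of this margin causes *relapses*: with probability one, the belief concentrates on wrong distributions infinitely often. Two fixed, exact bounds have the same effect in one of Saghafian and Tomlin's test instances, with its normal distributions truncated at zero. Their almost-sure consistency theorem therefore does not hold as stated. For one parameter and two opposing exact bounds, we determine when relapses occur, degenerate cases aside. In our examples relapses are rare, and they disappear if the bounds are applied afresh to the ordinary posterior in each period.

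*Keywords*: data-driven newsvendor; maximum entropy; posterior consistency; moment and tail bounds.

## 1. Introduction

A planner stocking a new product has a short sales history and some market research. The research may say that mean demand is at least 15 units, or that demand exceeds 45 units at most 5% of the time. SOBME (Saghafian and Tomlin 2016) uses both sources. The planner holds a belief over candidate demand distributions. After each observation he applies Bayes' rule, and then makes the smallest change in relative entropy that brings his forecast into line with the research.

One expects correct research to be harmless in the long run. Theorem 2 of Saghafian and Tomlin (2016) asserts this: if the bounds are correct and never loosen, and the prior charges every Kullback–Leibler (KL) neighborhood of the truth, then beliefs and orders converge almost surely. They suggest that correct but nonmonotone bounds might prevent convergence. We ask a different question. *Can correct bounds be too accurate, and if so, how much margin must they leave?*

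They can be too accurate, and the intuition is as follows. The truth may satisfy the bounds while every belief spread narrowly around it violates them. After $t$ observations this spread has variance of order $1/t$. To compensate, the planner must keep weight of order $1/t$ on a distant candidate that meets the bounds comfortably. SOBME carries that weight forward as if it were evidence. A run of misleading demands multiplies it by $t$ with probability of order $1/t$, and the harmonic series diverges.

Our theoretical results concern regular parametric models (Condition 1 below).

- A margin of $M(\log\log t)/t$, with $M$ depending only on the model, guarantees almost-sure convergence. No monotonicity is needed (Theorem 1).
- This order cannot be improved (Theorem 2 and Corollary 1).
- For one parameter and two opposing exact bounds, the outcome in nondegenerate cases depends on a single rival candidate and on the overflow rate of a finite buffer (Theorem 3).

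For managers, the results show that sharper research need not be safer. In Saghafian and Tomlin's Case I-B, demand is exponential with mean 15. The true statements $\mathbb E D\ge15$ and $\Pr(D\ge45)\le e^{-3}$ make the planner nearly certain, infinitely often, that demand is (truncated) normal with mean 20 (Corollary 2). Such episodes become rare, but there is no last one. A simple change in the updating rule removes them.

We review related work in §2 and set up the model in §3. Bounds with a margin are treated in §4, and sharp bounds in §5. The test instance and the remedy appear in §6, and §7 concludes. Proofs are in the appendices.

## 2. Literature Review

For ordinary Bayesian updating, Schwartz (1965) showed that KL support of the prior implies weak consistency. The classical counterexamples to consistency (Diaconis and Freedman 1986, Barron et al. 1999) are infinite dimensional. Ours have one smooth parameter, and the ordinary posterior is consistent in them.

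Entropy projection onto linear constraints was studied by Csiszár (1975). Giffin and Caticha (2007) combine it with data and note that sequential and simultaneous processing differ. Recent asymptotic work covers moment conditioning (Polson and Zantedeschi 2025) and posteriors on constrained parameter sets (Brunel 2026). In operations, Lam and Wang (2026) study the gains from side information, and Liu et al. (2024) study a newsvendor whose moment information may be wrong. Our setting differs in that a projection is made in every period and its output becomes the next prior. The only consistency theorem we know for this recursion is that of Saghafian and Tomlin (2016).¹

We borrow several ideas. That projection cannot hurt a feasible comparator is standard in online learning (Herbster and Warmuth 2001). Logarithmic bounds on cumulative prediction error go back to Clarke and Barron (1990), and square roots of predictive likelihood ratios are used by Walker (2004). Such cumulative bounds leave room for infinitely many bad periods. Our relapses resemble the false alarms of Page's (1954) CUSUM scheme, and their frequency reflects the power tails of multiplicative recursions (Kesten 1973). In §5.3 we use upward truncated variation (Łochowski 2011).

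## 3. The Model

A decision maker (DM) faces i.i.d. demands $D_1,D_2,\dots$, with holding cost $h>0$ and shortage cost $p>0$. His ambiguity set consists of *candidate* densities $f_\omega$, $\omega\in\Omega$, with means $\mu(\omega)$ and tail probabilities $\bar F_\omega(u)$. The truth is labeled $\omega=0$. Put
$$\ell(\omega,x)=\log\frac{f_\omega(x)}{f_0(x)},\qquad K(\omega)=-\mathbb E\,\ell(\omega,D_1)=d_{KL}(f_0\|f_\omega).$$

**Condition 1 (Regularity).**

(a) *$\Omega\subset\mathbb R^d$ is a finite union of disjoint compact boxes with nonempty interiors, and $0$ is an interior point. The prior $\Pi$ has a positive $C^2$ density $\varpi$.*

(b) *All candidates are supported and positive on one common interval. The function $\ell$ is $C^4$ in $\omega$. It and its first four derivatives are bounded in norm by a function $H(x)$, where $\sup_\omega\int(H(x)^4+x^2)f_\omega(x)\,dx<\infty$.*

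(c) *$\mu(\omega)$ and $\bar F_\omega(u)$ are $C^4$ in $\omega$, with derivatives bounded uniformly in $u$.*

(d) *$K(\omega)>0$ for $\omega\neq0$, and the Fisher information $I=\nabla^2K(0)=\operatorname{Cov}(\nabla\ell(0,D_1))$ is positive definite.*

We describe a bound by its *slack function*. This is $\mu(\omega)-\underline\mu$ for a lower bound on the mean, $\overline\mu-\mu(\omega)$ for an upper bound, and $b-\bar F_\omega(u)$ for a tail bound. In period $t$ the DM receives finitely many bounds $s_{t,j}$, which may depend on $D_1,\dots,D_t$. A belief $\pi$ is *feasible* if $\int s_{t,j}\,d\pi\ge0$ for all $j$. We assume that in each period some candidate satisfies all the current bounds strictly.

**Definition 1 (Margin).** The margin in period $t$ is $\varepsilon_t=\min_j s_{t,j}(0)$. The bounds are *correct* if $\varepsilon_t\ge0$.

All bounds in this paper are correct. Starting from $\pi_0=\Pi$, SOBME forms the Bayes update $\tilde\pi_t$ of $\pi_{t-1}$ given $D_t$. It then takes $\pi_t$ to be the feasible belief minimizing $d_{KL}(\cdot\|\tilde\pi_t)$. As in Corollary 1 of Saghafian and Tomlin (2016),
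$$\pi_t(d\omega)\propto f_\omega(D_t)\exp\Big(\sum_j\lambda_{t,j}s_{t,j}(\omega)\Big)\pi_{t-1}(d\omega),\qquad\lambda_{t,j}\ge0.\tag{1}$$

The DM's forecast is $\bar f_t=\int f_\omega\,\pi_t(d\omega)$, and his next order $Q_{t+1}$ is its $p/(p+h)$ quantile. Let $q^*$ be the same quantile of $f_0$. We call SOBME *consistent* if $\pi_t$ converges weakly to the point mass at $0$ almost surely. Since the true distribution function is strictly increasing on its support, consistency implies $Q_t\to q^*$ almost surely.

## 4. Bounds with a Margin: A Convergence Guarantee

A small margin protects the DM against any sequence of correct statements, including one chosen by an adversary who watches the data.

**Theorem 1 (Safe Margin).** *Under Condition 1 there is a constant $M$, depending only on the model, with the following property. If $\varepsilon_t\ge M(\log\log t)/t$ for all $t$ beyond some fixed period, then almost surely*
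$$\int|\omega|^2\,\pi_t(d\omega)=O\Big(\frac{\log\log t}{t}\Big).$$
*In particular, SOBME is consistent.*

The required margin is far below the sampling error $t^{-1/2}$. The theorem thus covers bounds that remain much more accurate than the data.

## 5. Sharp Bounds: Rivals and Relapses

### 5.1. Rivals

Fix slack functions $s=(s_1,\dots,s_k)$ with $s(0)=0$. We call these the *exact* bounds. From now on the period-$t$ bounds are $s_j+\varepsilon_t$, where $\varepsilon_t\ge0$ is deterministic and tends to zero. Define
$$\mathcal A=\{\alpha\in\mathbb R^k_+:\ \alpha\cdot s\le K\text{ on }\Omega\},\qquad 
\mathcal R=\{\omega\ne0:\ \alpha\cdot s(\omega)=K(\omega)\text{ for some }\alpha\in\mathcal A\}.$$
The data reduce the log weight of $\omega$ at rate $K(\omega)$. Multipliers accumulating at rate $\alpha$ raise it at rate $\alpha\cdot s(\omega)$. The members of $\mathcal R$, which we call *rivals*, are the wrong candidates for which these effects can cancel.

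**Condition 2 (Nondegeneracy).** *Some candidate has $s_j>0$ for all $j$, and $I-\sum_j\alpha_j\nabla^2s_j(0)$ is positive definite for every $\alpha\in\mathcal A$.*

Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance.

**Proposition 1 (Possible Limits).** *Under Conditions 1 and 2, $\mathcal R$ is compact and the following hold almost surely.*

(i) *Every weak limit point of $\pi_t$ is supported on $\{0\}\cup\mathcal R$. If no probability measure on $\mathcal R$ satisfies the exact bounds, then SOBME is consistent.*

(ii) $\sum_{t<T}d_H^2(\bar f_t,f_0)\le\frac d2\log T+O(1)$.

Every $\alpha\in\mathcal A$ satisfies $\sum_j\alpha_j\nabla s_j(0)=0$. Hence there are no rivals unless some nontrivial nonnegative combination of the gradients vanishes. By part (ii), the forecast is a fixed distance or more from the truth in only $O(\log T)$ of the first $T$ periods.

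### 5.2. Relapses and the Critical Margin

**Definition 2 (Relapse).** SOBME *relapses* if, for every relatively open set $B\supset\mathcal R$, we have $\limsup_t\pi_t(B)=1$ almost surely.

Because $\mathcal R$ is compact and excludes $0$, a relapsing belief fails to converge to the truth with probability one.

**Theorem 2 (Relapse under Correct Bounds).** *Assume Conditions 1 and 2, and suppose that*

(a) *for some $\gamma\in\mathbb R^k_+$, the function $\gamma\cdot s$ has zero gradient and negative definite Hessian at $0$;*

(b) *every rival satisfies every exact bound strictly.*

*Then there is $c_*>0$ such that:*

(i) *SOBME relapses if $\varepsilon_t\le c_*/t$ for all large $t$.*

(ii) *When $k=1$, SOBME relapses if $\varepsilon_t\le c_*(\log\log t)/t$ for all large $t$.*

When $k=1$, it suffices to check (a) and to find one candidate with positive slack. The rest of Condition 2 then follows from (a), and (b) follows from $K>0$ on $\mathcal R$.

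For example, let $\Omega=[-1,2]$ with a uniform prior. Let $f_\omega$ be the gamma density with shape $2+\omega$ and mean $15-\omega^2+\omega^3$. Condition 1 holds with $H(x)=C(1+x+|\log x|)$. The bound $\mathbb ED\ge15$ has slack $\omega^3-\omega^2$, which satisfies (a) and is positive at $\omega=2$. Theorems 1 and 2 give the following.

**Corollary 1 (Critical Margin).** *In the gamma model, let the only bound in period $t\ge16$ be*
$$\mathbb ED\ge15-\theta\,\frac{\log\log t}{t},$$
*with the period-16 bound used earlier. SOBME is consistent for all sufficiently large $\theta$, and relapses for all sufficiently small $\theta\ge0$.*

These bounds are correct and never loosen, and the prior charges every KL neighborhood of the truth. The corollary is therefore a counterexample to Theorem 2 of Saghafian and Tomlin (2016). Together with Theorem 1, it shows that monotonicity of correct bounds is neither sufficient nor necessary for consistency.

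### 5.3. Two Opposing Bounds

Now let $d=1$, $k=2$ and $\varepsilon_t=0$, and suppose the bounds push the parameter in opposite directions. After rescaling, $s_1'(0)=1$ and $s_2'(0)=-1$. Put
$$\sigma=s_1+s_2,\qquad\beta=\inf_{\sigma(\omega)>0}\frac{K(\omega)}{\sigma(\omega)},\qquad W=\frac{\sigma''(0)}2.$$
Then $\mathcal A=\{(\alpha,\alpha):0\le\alpha\le\beta\}$, and the rivals are the candidates that attain $\beta$.

Let $S_t=\sum_{u\le t}\partial_\omega\ell(0,D_u)$ be the cumulative score. For $w>0$ define
$$V_w(n)=\max_{0\le u_1<t_1\le u_2<t_2\le\dots\le n}\ \sum_i(S_{t_i}-S_{u_i}-w)^+,\qquad a(w)=\lim_{n\to\infty}\frac{\mathbb EV_w(n)}n.$$
One may read $a(w)$ as the overflow rate of a buffer of capacity $w$ whose net input is the score. Set $a(w)=\infty$ for $w<0$.

**Theorem 3 (Overflow Criterion).** *In this setting, assume Conditions 1 and 2, that $W\ne0$, and that there is exactly one rival $\omega^\circ$.*

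(i) *If $\omega^\circ$ violates one of the bounds, SOBME is consistent.*

(ii) *If $\omega^\circ$ satisfies both bounds strictly, SOBME is consistent when $a(W)<\beta$ and relapses when $a(W)>\beta$.*

The case $W>0$ involves a second mechanism. Narrow beliefs around the truth can then be feasible, but noise drives them against the two bounds in turn. The corrections cancel to first order near the truth, while both reward the rival. The criterion compares this reward with the evidence against the rival.

## 6. A Test Instance and a Remedy

Case I-B of Saghafian and Tomlin (2016, §6.1) has two families of candidates, each indexed by $m\in[10,20]$. One is exponential with mean $m$. The other is normal with mean $m$ and standard deviation $m/5$, which we condition to be positive so that all candidates share a support.² The prior is uniform, the truth is exponential with mean 15, and $(h,p)=(1,3)$. We supply the bounds ourselves, as their experiments use no tail information.

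**Corollary 2 (Relapse in Case I-B).** *Give the DM the correct bounds $\mathbb ED\ge15$ and $\Pr(D\ge45)\le e^{-3}$ in every period. Almost surely, along a subsequence, his belief converges to the point mass at the normal candidate with $m=20$. The corresponding orders converge to that candidate's $0.75$ quantile, about $22.70$, whereas $q^*=15\log4\approx20.79$.*

The failure comes from using the projected belief as the next prior. The DM can instead store the ordinary posterior and project it only when he needs a forecast. This is simultaneous updating in the sense of Giffin and Caticha (2007).

**Proposition 2 (Projecting Afresh).** *Assume Condition 1 and that some candidate satisfies all the exact bounds strictly. For any margins $\varepsilon_t\ge0$, the projection of the ordinary posterior onto the bounds $s_j+\varepsilon_t$ converges weakly to the point mass at $0$ almost surely.*

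## 7. Conclusion

In regular models, correct bounds are safe for SOBME if they leave a large enough multiple of $(\log\log t)/t$ as a margin, and no smaller order is safe in general. Sharper bounds can keep a refuted distribution alive until chance restores it. A planner can avoid this by padding the bounds slightly or, in the setting of Proposition 2, by keeping the projection out of the stored belief.

We have not identified the critical constant in Corollary 1. The degenerate cases of Theorem 3 and the critical margin for infinite-dimensional ambiguity sets also remain open.

## Appendix A. Preliminaries

The letters $c,C$ denote positive deterministic constants that may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. "Eventually" means for all $t$ beyond an almost surely finite time. Let $\mathbb E_t$ denote expectation given $D_1,\dots,D_t$. We use four published results.

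**(F1)** If $X_t,b_t\ge0$ are adapted and $\mathbb E_tX_{t+1}\le X_t+b_t$, then $X_t$ has a finite limit almost surely on $\{\sum b_t<\infty\}$ (Robbins and Siegmund 1971).

**(F2)** A martingale with bounded increments almost surely either has a finite limit or is unbounded in both directions (Durrett 2019, Theorem 4.3.1).

**(F3)** Let $S$ be a linearly interpolated random walk with i.i.d. centered steps of variance $v\in(0,\infty)$. Almost surely, the identity on $[0,1]$ is a uniform limit point of the functions $x\mapsto S_{nx}/\sqrt{2vn\log\log n}$ (Strassen 1964).

**(F4)** If a nonnegative functional $V$ of segments of an i.i.d. sequence is superadditive under concatenation and $\mathbb EV(n)=O(n)$, then $V(n)/n$ converges almost surely to $\lim\mathbb EV(n)/n$ (Kingman 1968).

### A.1. The Projection and Its Normalizer

Let $\lambda_t$ be the least-norm minimizer of $\int\exp(\sum_j\lambda_js_{t,j})\,d\tilde\pi_t$ over $\lambda\ge0$. It exists because all slacks are positive on an open set, which makes this convex function coercive. The first-order conditions say that the belief (1) is feasible, and that $\lambda_{t,j}>0$ only if $\int s_{t,j}\,d\pi_t=0$. Hence every feasible $\pi$ satisfies
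$$d_{KL}(\pi\|\tilde\pi_t)\ge d_{KL}(\pi\|\pi_t)+d_{KL}(\pi_t\|\tilde\pi_t),$$
so (1) is the projection. Comparison with $\lambda=0$ gives
$$\int\exp\Big(\sum_j\lambda_{t,j}s_{t,j}\Big)d\tilde\pi_t\le1.\tag{2}$$

Define
$$G_t(\omega)=\sum_{u\le t}\Big[\ell(\omega,D_u)+\sum_j\lambda_{u,j}\big(s_{u,j}(\omega)-s_{u,j}(0)\big)\Big],$$
$$Z_t=\int e^{G_t}d\Pi,\qquad\Lambda_t=\sum_{u\le t}\sum_j\lambda_{u,j}.$$
Then $G_t(0)=0$ and $d\pi_t=e^{G_t}d\Pi/Z_t$. By (2),
$$Z_{t+1}\le Z_t\,\frac{\bar f_t(D_{t+1})}{f_0(D_{t+1})}\,e^{-\varepsilon_{t+1}(\Lambda_{t+1}-\Lambda_t)}.\tag{3}$$
Thus $Z_t$ is a nonnegative supermartingale and is almost surely bounded.

By the uniform strong law, $t^{-1}\sum_{u\le t}\ell(\cdot,D_u)\to-K$ uniformly, together with its first three derivatives. Eventually, the derivatives of $G_t$ of orders one to four are bounded by $C(t+\Lambda_t)$. In particular, $G_t(\omega)+G_t(-\omega)\ge-C$ for $|\omega|\le(t+\Lambda_t)^{-1/2}$. Integrating over this ball shows that, eventually,
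$$Z_t\ge c\,(t+\Lambda_t)^{-d/2}.\tag{4}$$

### A.2. Two Lemmas

Let $N=\{|\omega|\le\delta\}\subset\Omega$, with $\delta$ small. Write $\nu_t=\pi_t(\cdot\mid N)$ and $y_t=\nabla G_t(0)$.

**Lemma 1 (Local Shape).** *Suppose the eigenvalues of $-\nabla^2G_t$ lie in $[c_1t,C_1t]$ on $N$, and $|y_t|\le c_1t\delta/2$. Then the maximizer $\hat\omega_t$ of $G_t$ on $N$ has $|\hat\omega_t|\le\delta/2$, and*
$$|\hat\omega_t|\asymp\frac{|y_t|}t,\qquad G_t(\hat\omega_t)\asymp t|\hat\omega_t|^2,\qquad\int_Ne^{G_t}d\Pi\asymp t^{-d/2}e^{G_t(\hat\omega_t)}.$$
*Moreover, $\nu_t$ has density at most $Ct^{d/2}e^{-ct|\omega-\hat\omega_t|^2}$, and $\int|\omega|^2d\nu_t\asymp|\hat\omega_t|^2+1/t$.*

*Proof.* Strong concavity and optimality give $c_1t|\hat\omega_t|^2\le y_t\cdot\hat\omega_t$. Thus $|\hat\omega_t|\le|y_t|/(c_1t)\le\delta/2$. It follows that $\nabla G_t(\hat\omega_t)=0$ and $|y_t|\le C_1t|\hat\omega_t|$.

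Taylor's theorem gives $G_t(\hat\omega_t)-G_t(\omega)\asymp t|\omega-\hat\omega_t|^2$ on $N$. Setting $\omega=0$ gives the second estimate, and Gaussian integration gives the third and the density bound. The density bound implies $\int|\omega-\hat\omega_t|^2d\nu_t\le C/t$ and $\int|\omega|^2d\nu_t\ge c/t$. These yield the last estimate. ∎

**Lemma 2 (Replenished Odds).** *Let $r_t,L_t>0$ be adapted, and suppose that for constants $b\in(0,1/2]$ and $C$,*
$$\mathbb E_tL_{t+1}=1,\qquad\mathbb E_t|L_{t+1}-1|\ge4b,\qquad\mathbb E_t\big[L_{t+1}(\log^+L_{t+1})^3\big]\le C.$$
*Suppose also that $r_{t+1}\ge(1-t^{-1/13})\,r_tL_{t+1}$ eventually. Then, for each $c_0>0$, we have $\limsup r_t=\infty$ almost surely on the event*
$$\sum_t t^{-1}\mathbf 1\{tr_t\ge c_0\}=\infty.$$

*Proof.* We may rescale $r_t$ and $c_0$ by a common constant. It therefore suffices to find $\bar r>0$, independent of $c_0$, such that the series is almost surely finite on $\{\sup_tr_t\le\bar r\}$.

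On $(0,1/e]$ put
$$\phi_t(r)=\frac r{\log(1/r)}+r-\frac{\log(1+tr)}t,$$
and continue it along its tangent beyond $1/e$. This function is convex, has slope in $[0,3]$, and is nondecreasing in $t$. For $r<1/e$,
$$\phi_t''(r)\ge\frac1{r\log^2(1/r)}+\frac t{(1+tr)^2}.$$
Let $U_t(r)=\phi_t(\min\{r,1/e\})$ and
$$\Delta_{t+1}=U_t\big((1-t^{-1/13})r_tL_{t+1}\big)-U_t(r_t).$$
Both are uniformly bounded.

Write $r=r_t\le\bar r<1/e$ and $L=L_{t+1}$. Since $\mathbb E_t(1-L)^+\ge2b$, the event $L\le1-b$ has conditional probability at least $b$. On this event, $\phi_t(rL)$ exceeds the tangent line at $r$ by at least $\frac12b^2r^2\min_{[r/2,r]}\phi_t''$. The tangent line has conditional mean $\phi_t(r)$. Also,
$$U_t\big((1-t^{-1/13})rL\big)\ge\phi_t(rL)-3t^{-1/13}rL-3rL\,\mathbf 1\{rL>1/e\}.$$
Taking expectations gives
$$\mathbb E_t\Delta_{t+1}\ge\frac ct\Big(\frac{tr}{1+tr}\Big)^2+\frac{cr}{\log^2(1/r)}-3t^{-1/13}r-\frac{Cr}{(\log(1/r)-1)^3}.$$

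For small $\bar r$, half of the second term absorbs the fourth. The other half absorbs the third unless $r\le\exp(-ct^{1/26})$, and this bound is summable. Hence $\sum_t\mathbb E_t\Delta_{t+1}=+\infty$ whenever $\sup r_t\le\bar r$ and the series diverges.

On the other hand, eventually $\Delta_{t+1}\le U_{t+1}(r_{t+1})-U_t(r_t)$, so the partial sums of $\Delta$ are bounded above. On the event in question, the martingale $\sum(\Delta_{t+1}-\mathbb E_t\Delta_{t+1})$ therefore tends to $-\infty$. By (F2), that event is null. ∎

## Appendix B. Proofs

### Proof of Theorem 1

*Step 1: The belief when multipliers are small.* Choose $N$ so that $\nabla^2K$ is uniformly positive definite on it and, for $\omega,\omega'\in N$,
$$d_H(f_\omega,f_0)\ge c|\omega|,\qquad d_H(f_\omega,f_{\omega'})\le C|\omega-\omega'|.$$
The first inequality follows from Fatou's lemma and the positive definiteness of $I$. The second follows from $\sup_\omega\int H^2f_\omega<\infty$.

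There is $\eta>0$, depending only on the model, with the following property. Eventually, whenever $\Lambda_t\le\eta t$, Lemma 1 applies and $G_t\le-ct$ outside $N$. At such times $\pi_t(N^c)\le e^{-ct}$, and convexity of $d_H^2$ gives $d_H^2(\bar f_t,f_{\hat\omega_t})\le C/t$. Consequently
$$|\hat\omega_t|\le C\big(d_H(\bar f_t,f_0)+t^{-1/2}\big),\qquad t^{d/2}Z_t\le Ce^{Ct|\hat\omega_t|^2}.\tag{5}$$

*Step 2: An almost supermartingale.* Take $M=5/\eta$ and $e_t=M(\log\log t)/t$, and put
$$X_t=\big(t^{d/2}Z_t\exp(e_t\Lambda_t)\big)^{1/2}.$$
For large $t$ we have $e_{t+1}\le\varepsilon_{t+1}$ and $e_t-e_{t+1}\ge e_t/(2t)$. Since $\int\sqrt{\bar f_tf_0}=1-d_H^2(\bar f_t,f_0)/2$, inequality (3) gives
$$\mathbb E_tX_{t+1}\le X_t\exp\Big(\frac{d-e_t\Lambda_t-2t\,d_H^2(\bar f_t,f_0)}{4t}\Big).$$

Suppose the exponent is positive. Then $e_t\Lambda_t<d$, so $\Lambda_t\le\eta t$ for large $t$. Also $t\,d_H^2(\bar f_t,f_0)<d/2$, so (5) gives $X_t\le C$. Whatever the sign of the exponent, we thus have $\mathbb E_tX_{t+1}\le X_t+C/t$ eventually.

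Apply (F1) to $X_t/\log^2t$, with $b_t$ the positive part of its conditional drift. This yields $X_t=O(\log^2t)$, that is,
$$\log(t^{d/2}Z_t)+e_t\Lambda_t\le4\log\log t+O(1).\tag{6}$$

*Step 3: Conclusion.* By (4), the first term in (6) is at least $-C-d\Lambda_t/(2t)$. Hence $\limsup\Lambda_t/t\le4/M<\eta$, and Step 1 applies at all large times. Lemma 1 and (6) now give $t|\hat\omega_t|^2=O(\log\log t)$. The last estimate of Lemma 1, together with $\pi_t(N^c)\le e^{-ct}$, completes the proof. ∎

### Proof of Proposition 1

A strictly feasible candidate makes $\mathcal A$ compact. By Condition 2, we can choose $N$ so that $K-\alpha\cdot s$ is strongly convex on $N$, uniformly in $\alpha\in\mathcal A$. These functions have their minimum value $0$ at the origin. Thus $\mathcal R$ misses $N$ and is compact.

Let $\alpha_t=t^{-1}\sum_{u\le t}\lambda_u\in\mathbb R_+^k$. Then $G_t/t=\alpha_t\cdot s-K+o(1)$ uniformly, with three derivatives. Integrating $e^{G_t}$ over the points within $(t+\Lambda_t)^{-1}$ of its maximizer gives
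$$\max_\Omega G_t\le\log Z_t+d\log(t+\Lambda_t)+C.\tag{7}$$
Recall that $Z_t$ is bounded. Evaluating $G_t$ at a strictly feasible candidate shows that $\Lambda_t=O(t)$. Then (7) shows that every limit point of $\alpha_t$ lies in $\mathcal A$.

It follows that $y_t=o(t)$, and that Lemma 1 eventually applies with deterministic constants. By (7),
$$|\hat\omega_t|^2=O\big((\log t)/t\big).\tag{8}$$

Let $B\supset\mathcal R$ be open. By compactness, $K-\alpha\cdot s$ is bounded away from zero outside $N\cup B$, uniformly in $\alpha\in\mathcal A$. Hence, for some $c_B>0$, eventually
$$\pi_t\big(\Omega\setminus(N\cup B)\big)\le e^{-c_Bt}\,\pi_t(N).\tag{9}$$

By (8), (9) and Lemma 1, every limit point of $\pi_t$ is supported on $\{0\}\cup\mathcal R$. It satisfies the exact bounds because $\varepsilon_t\to0$. Since $s(0)=0$, so does its normalized restriction to $\mathcal R$, if that restriction is nonzero. This proves (i).

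For (ii), the product
$$\prod_{t<T}\frac{\sqrt{\bar f_t(D_{t+1})/f_0(D_{t+1})}}{1-d_H^2(\bar f_t,f_0)/2}$$
is a nonnegative martingale, and so is almost surely bounded. By (3) and (4), the product of the numerators is eventually at least $\sqrt{Z_T}\ge cT^{-d/4}$. Taking logarithms gives the claim. ∎

### From Weight $1/t$ to Relapse

Suppose that every rival satisfies the exact bounds strictly. Call an open set $B\supset\mathcal R$ *small* if it misses $N$ and every $s_j$ is bounded below on $B$ by a positive constant. Every open neighborhood of $\mathcal R$ contains a small one.

**Lemma 3 (Relapse Test).** *Assume Conditions 1 and 2. Let $B$ be small and nonempty, and let $c_0>0$. Then $\limsup\pi_t(B)=1$ almost surely on the event $\sum_tt^{-1}\mathbf 1\{t\pi_t(B)\ge c_0\}=\infty$.*

*Proof.* Let $f_t^B$ and $f_t^{B^c}$ be the forecasts under $\pi_t$ conditioned on $B$ and on $B^c$. Put
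$$r_t=\frac{\pi_t(B)}{\pi_t(B^c)},\qquad L_{t+1}=\frac{f_t^B(D_{t+1})}{f_0(D_{t+1})}.$$
We check the hypotheses of Lemma 2.

The common support gives $\mathbb E_tL_{t+1}=1$. The logarithmic moment is at most $\sup_\omega\int H^3f_\omega$. Since $s_1\ge c$ on $B$, either the mean or a tail probability of $f_t^B$ differs from that of $f_0$ by at least a constant. Second moments are bounded, so in either case $\mathbb E_t|L_{t+1}-1|=\|f_t^B-f_0\|_1\ge c$.

By (2), projection cannot reduce the weight of $B$. Therefore
$$r_{t+1}\ge r_tL_{t+1}\,\frac{f_0(D_{t+1})}{f_t^{B^c}(D_{t+1})}.$$
By (8), (9) and Lemma 1, eventually $\pi_t(|\omega|>t^{-1/3}\mid B^c)\le e^{-ct^{1/3}}$. By the fourth moment of $H$ and Borel–Cantelli, eventually $H(D_{t+1})\le t^{1/4}$. Hence, eventually,
$$\frac{f_t^{B^c}(D_{t+1})}{f_0(D_{t+1})}\le\exp(t^{-1/12})+\exp(t^{1/4}-ct^{1/3})\le\frac1{1-t^{-1/13}}.$$
Since $r_t\ge\pi_t(B)$, Lemma 2 gives $\limsup r_t=\infty$ on the stated event. ∎

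### Proof of Theorem 2

By (a), we may shrink $N$ so that $\gamma\cdot s\le-c|\omega|^2$ on it. Let $B$ be small. Feasibility gives $\int\gamma\cdot s\,d\pi_t\ge-C\varepsilon_t$. By (9), eventually $\pi_t(B)\le1/4$ implies $\pi_t(N)\ge1/2$. At such times, (9) and Lemma 1 give
$$C\pi_t(B)\ge c\Big(\frac1t+\frac{|y_t|^2}{t^2}\Big)-C\varepsilon_t-Ce^{-c_Bt},\tag{10}$$
where $c$ and $C$ depend neither on $B$ nor on the margins.

For (i), take $c_*$ small. Then $\pi_t(B)\ge c_0/t$ eventually, for some $c_0>0$. In particular $B$ is nonempty, and Lemma 3 applies.

For (ii), assumption (a) gives $\nabla s_1(0)=0$. Thus $y_t=\sum_{u\le t}\nabla\ell(0,D_u)$ is a centered random walk with covariance $I$. Apply (F3) to one coordinate. Almost surely, there are infinitely many $n$ such that
$$|y_t|^2\ge c\,t\log\log t\qquad\text{for all }t\in[n/2,n].$$
For small $c_*$, inequality (10) gives $\pi_t(B)\ge1/t$ throughout all sufficiently late intervals of this kind. Infinitely many of these intervals are disjoint, and each contributes at least $1/2$ to the series in Lemma 3. ∎

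### Proof of Theorem 3

Part (i) follows from Proposition 1. If $W<0$, part (ii) follows from Theorem 2 with $\gamma=(1,1)$. Assume then that $W>0$ and that $\omega^\circ$ satisfies both bounds strictly, and fix a small $B$.

Write $\Lambda_{j,t}=\sum_{u\le t}\lambda_{u,j}$. From the proof of Proposition 1,
$$y_t=S_t+\Lambda_{1,t}-\Lambda_{2,t}=o(t),\qquad\limsup\Lambda_{2,t}/t\le\beta.$$
The functional $V_w$ is superadditive and is bounded by the total variation of $S$. By (F4), $V_w(n)/n\to a(w)$ almost surely. Since $V_w$ is convex in $w$, the function $a$ is continuous on $(0,\infty)$.

*Step 1: The bounds as walls of a buffer.* Put $J_t=-G_t''(0)\asymp t$ and
$$\kappa_t=\frac{\varpi'(0)}{\varpi(0)}+\frac{G_t'''(0)}{2J_t},\qquad z_t=y_t+\kappa_t,\qquad z_-=-\frac{s_1''(0)}2,\qquad z_+=\frac{s_2''(0)}2.$$
Then $z_+-z_-=W$. Up to $o(1)$, $\kappa_t$ is a fixed function of $\Lambda_{2,t}/t$, and Condition 2 makes this function continuous on a neighborhood of $[0,\beta]$.

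Integration by parts on $N$ gives, with exponentially small errors,
$$\int\Big(G_t'+\frac{\varpi'}\varpi\Big)d\nu_t=0,\qquad\int\omega\Big(G_t'+\frac{\varpi'}\varpi\Big)d\nu_t=-1.$$
Insert the expansion $G_t'(\omega)=y_t-J_t\omega+G_t'''(0)\omega^2/2+O(t|\omega|^3)$. By (8) and Lemma 1, $\int(|\omega|+t|\omega|^3)\,d\nu_t\to0$. The second identity, and then the first, yield
$$J_t\int\omega^2d\nu_t=1+o(1+|z_t|),\qquad J_t\int\omega\,d\nu_t=z_t+o(1+|z_t|).$$
Expanding $s_1$ and $s_2$ to second order now gives
$$J_t\int s_1\,d\nu_t=z_t-z_-+o(1+|z_t|),\qquad J_t\int s_2\,d\nu_t=z_+-z_t+o(1+|z_t|).\tag{11}$$

Suppose $\lambda_{t,j}>0$, so that $\int s_j\,d\pi_t=0$. Since $s_j>0$ on $B$, (9) gives $\int s_j\,d\nu_t\le Ce^{-c_Bt}$. Thus, for any $\eta\in(0,W/2)$, eventually
$$\lambda_{t,1}>0\ \Rightarrow\ z_t\le z_-+\eta,\qquad\lambda_{t,2}>0\ \Rightarrow\ z_t\ge z_+-\eta.\tag{12}$$

At most one multiplier is therefore positive in each late period. Since $\Lambda_{1,t}-\Lambda_{2,t}=o(t)$, that multiplier is $o(t)$. Hence the increments of $\Lambda_{2,t}/t$ and of $\kappa_t$ tend to zero, and
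$$z_t-z_{t-1}=S_t-S_{t-1}+\lambda_{t,1}-\lambda_{t,2}+o(1).\tag{13}$$

*Step 2: The case $a(W)<\beta$.* We claim that $\limsup\Lambda_{2,T}/T\le a(W)$. This is immediate if $\Lambda_{1,t}$ is bounded. Otherwise, cut the periods up to $T$ at the late times $u$ with $\lambda_{u,1}>0$. In the piece beginning at $u$, let $t$ be the last time with $\lambda_{t,2}>0$, if there is one.

By (12), $z_t-z_u\ge W-2\eta$. By (13), the increase of $\Lambda_2$ on this piece is at most $S_t-S_u-(W-2\eta)$ plus the accumulated $o(1)$ terms. Summing over pieces gives
$$\Lambda_{2,T}\le V_{W-2\eta}(T)+o(T).$$
Letting $\eta\downarrow0$ proves the claim.

For $0\le\alpha\le a(W)<\beta$, we have $K-\alpha\sigma\ge(1-a(W)/\beta)K$. Hence $\pi_t(N^c)\to0$, and consistency follows from (8) and Lemma 1.

*Step 3: The case $a(W)>\beta$.* Choose $\eta>0$ and $n$ such that $\mathbb EV_{W+2\eta}(n)>n\beta$. By feasibility and (9), there is $c_0>0$ such that, eventually, $t\pi_t(B)<c_0$ implies $J_t\int s_j\,d\nu_t\ge-\eta/2$ for both $j$. By (11), this in turn implies $z_t\in[z_--\eta,\,z_++\eta]$.

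Call the block $\{in,\dots,(i+1)n\}$ *quiet* if $t\pi_t(B)<c_0$ throughout it. Let $V^{(i)}$ be $V_{W+2\eta}$ computed on this block. The $V^{(i)}$ are i.i.d. and square integrable. For $u<t$ in a late quiet block, (13) gives
$$\Lambda_{2,t}-\Lambda_{2,u}\ge(S_t-S_u-W-2\eta)^+-o(1).$$
So $\Lambda_2$ increases by at least $V^{(i)}-o(1)$ over that block.

Suppose the nonquiet blocks had lower density zero. By Cauchy–Schwarz and the strong law, their contribution to the average of the $V^{(i)}$ would vanish along a subsequence. This would give
$$\limsup\Lambda_{2,t}/t\ge\mathbb EV_{W+2\eta}(n)/n>\beta,$$
a contradiction. The nonquiet blocks thus have positive lower density. The series in Lemma 3 diverges, and SOBME relapses. ∎

### Proof of Corollary 2

Place the two families on disjoint intervals, with the truth at the origin. Condition 1 holds with $H(x)=C(1+x^2)$. Normalize the bounds as
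$$s_1=\mu-15,\qquad s_2=5-5e^3\bar F(45).$$
Their derivatives at the truth are $1$ and $-1$, as in §5.3.

On the exponential family, $\sigma=m-10-5e^{3-45/m}$. The function $e^{-45/m}$ has second derivative $45(45-2m)m^{-4}e^{-45/m}$, which is positive on $[10,20]$. Hence $\sigma''<0$, and $\sigma<0$ except at $m=15$. In particular $W<0$, which gives the Hessian part of Condition 2.

Let $\Phi$ be the standard normal distribution function. On the truncated normal family, $\mu=\rho m$ for a constant $\rho>1$, and
$$\bar F(45)=\Phi(5-225/m)/\Phi(5).$$
The argument $5-225/m$ is at most $-6.25$, so this probability and its derivative in $m$ are both below $10^{-8}$. Thus $\sigma$ is strictly increasing in $m$, and both slacks are positive at $m=20$.

Using $\mathbb ED=15$ and $\mathbb ED^2=450$, we find on the same family that
$$K=\text{const}+\log m+\frac{25}2\Big(\frac{450}{m^2}-\frac{30}m\Big),\qquad\frac{dK}{dm}=\frac{m^2+375m-11250}{m^3}<0.$$
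So the normal candidate with $m=20$ is the unique minimizer of $K/\sigma$ on $\{\sigma>0\}$, and it satisfies both bounds strictly.

By Theorem 2(i), SOBME relapses. Applying this to a countable sequence of shrinking neighborhoods gives the subsequence. The orders converge along it because the limiting distribution function is continuous and strictly increasing on its support. ∎

### Proof of Proposition 2

Let $P_t$ be the ordinary posterior and $\hat P_t$ its projection. Choose a nonempty open set $O$ on which every $s_j\ge c$. Given $\theta\in(0,1)$, choose a ball $O'$ around $0$ on which every $s_j\ge-\theta c$ and $K\le\theta$. The belief
$$\pi=(1-\theta)\Pi(\cdot\mid O')+\theta\,\Pi(\cdot\mid O)$$
is feasible in every period. By the uniform strong law, eventually
$$d_{KL}(\hat P_t\|P_t)\le d_{KL}(\pi\|P_t)\le t\int K\,d\pi+o(t)\le C\theta t,$$
with $C$ independent of $\theta$.

Let $A$ be the complement of a neighborhood of $0$. The uniform strong law also gives $P_t(A)\le e^{-c_At}$ eventually. By the data-processing inequality,
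$$\hat P_t(A)\log\frac1{P_t(A)}\le d_{KL}(\hat P_t\|P_t)+\log2.$$
Hence $\limsup\hat P_t(A)\le C\theta/c_A$. Let $\theta\downarrow0$. ∎

## Endnotes

1. Our counterexamples address their Theorem 2 as printed. We have not examined its proof, which is in an online supplement. We read the tail requirement in their Definition 2 as saying that the bound is at least the true tail probability. Corollary 1 uses no tail bound and does not depend on this reading.
2. Saghafian and Tomlin (2016, §3) assume a common support. The truncation removes mass of about $3\times10^{-7}$. Our proof needs it, because the likelihood ratios in Lemma 3 must have mean exactly one.
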